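# Separating signal from noise in degree-Čech persistence modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerber and Razanaparany showed that, for suitable parameters, the degree-Čech complex of a manifold sample with uniform outliers has the homotopy type of the manifold. We show that the signal nevertheless does not form an interval summand of the persistence module, and we determine the tolerance needed to make it one. Let a closed connected smooth manifold of dimension $1\le m<d$ in $(0,1)^d$ be sampled with $n$ points, of which $N$ are uniform outliers, where $N\to\infty$ and $N/n$ stays away from $1$. With high probability, a summand that carries the mod 2 fundamental class reaches dimension $N^\theta$, where $\theta>0$ depends only on $d$. If $\varepsilon\ll\sqrt N/n$, it reaches dimension $(N/(1+\varepsilon n)^2)^\theta$ in every $\varepsilon$-interleaved module. Conversely, on a window of parameters with small radii where the balls cover the manifold, an interleaving of order $\sqrt N/n$ splits the class off as an interval with any prescribed confidence.

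## 1 Introduction

*Topological inference* asks when a complex built on a finite sample has the topology of the sampled space [14]. For samples with uniform outliers, Kerber and Razanaparany [12] gave an answer for the *degree-Čech complex*, which discards the points with fewer than $k$ neighbors before forming the Čech complex of radius $r$. For an explicit range of $(k,r)$, this complex is homotopy equivalent to the sampled manifold with high probability. They offer this as support for the view that the bifiltrations of multi-parameter persistence contain the topological signal.

Their theorem concerns one pair $(k,r)$ at a time, and the good range depends on the unknown manifold. In one parameter, persistence avoids such a choice: one decomposes the whole module and reads off the signal as a bar. Decomposition is now practical in two parameters as well [10]. The natural strengthening of [12] would therefore say that the signal spans an interval summand of the degree-Čech module, or at least a small summand.

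**Contribution.** We show that this strengthening fails for the mod 2 fundamental class of every closed connected smooth manifold of positive dimension in the open unit cube. Suppose that $N$ of the $n$ points are outliers, with $N$ large and $N/n$ bounded away from $1$. Then the summand of the fundamental class has dimension polynomial in $N$, with high probability. The outliers removed in [12] reappear in this summand at lower degree thresholds, even if they form a vanishing fraction of the sample.

Decompositions are unstable, so one may hope to repair this by passing to a nearby module. We prove a lower bound that holds for all nearby modules at once, and it stays nontrivial up to interleaving distance of order $\sqrt N/n$. This order is sharp on a window of small radii where the balls cover the manifold. Equivalently, the degree threshold must be blurred by order $\sqrt N$ before the signal becomes an interval.

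**Related work.** The closest result is by Alonso, Kerber and Skraba [2]. For a Poisson sample of the cube, they show that several standard modules, including the degree-Čech module, are not interval decomposable with high probability. Their construction guarantees a summand of dimension 2; we compare the approaches at the end of Section 2. Buchet and Escolar [9] realize arbitrarily large indecomposables by deterministic constructions. In the opposite direction, Alonso and Kerber [1] use idempotent endomorphisms to split intervals off zero-dimensional modules when one cluster is dominated by another.

Bauer and Scoccola [5] show that finitely presented modules can be approximated by indecomposable ones, and Bjerkevik [6] develops a stable notion of approximate decomposition. Degree bifiltrations with outliers are studied in [7, 15], and cleaning a sample by degrees for homology inference appears in [3]. We know of no earlier lower bound for the summand that contains the signal of a random sample.

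## 2 Overview of our approach

**The point sample.** Let $M\subset(0,1)^d$ be a smooth compact connected manifold without boundary, of dimension $1\le m<d$ and reach $\tau$. Fix $w_0<1$, and let $w\le w_0$, possibly depending on $n$. As in [12], the sample consists of $N=\lfloor wn\rfloor$ uniform points of $[0,1]^d$, the *outliers*, and $n-N$ uniform points of $M$, the *inliers*, all independent.

We write $X^t$ for the closed $t$-offset of a set $X$ and $v_d$ for the volume of the unit $d$-ball. Put
$$\lambda(r)=Nv_d(2r)^d,\qquad \mu(r)=(n-N)\frac{v_m}{\operatorname{Vol}(M)}\Big(\frac{47r}{24}\Big)^m .$$
Up to rounding, these are the bounds of [12] for the expected degree of an outlier far from $M$ and of an inlier. We fix radii $0<r_*<\bar r\le\tau/10$ such that
$$w_0v_d(2r_*)^d<(1-w_0)\frac{v_m}{\operatorname{Vol}(M)}\Big(\frac{47r_*}{24}\Big)^m. \tag{1}$$
Since $m<d$, every sufficiently small $r_*$ will do.

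**Degree-Čech modules.** A *parameter* is a pair $a=(k,r)$ of reals. We write $(k,r)\le(k',r')$ if $k\ge k'$ and $r\le r'$. A sample point $p$ is *retained* at $a$ if the closed ball $B(p,2r)$ contains at least $k$ sample points. Let $U_a$ be the union of the closed $r$-balls around the retained points, and let
$$H_a=H_m(U_a;\mathbb F_2).$$
By the functorial nerve theorem [4], $H$ is the $m$-th persistence module of the degree-Čech bifiltration. The *window* is
$$\mathcal W=\{(k,r): N^{-1/(3d)}\le r\le\bar r,\ k\le\mu(r)\}.$$
It keeps the upper bound on $k$ from [12] and drops the lower bound. It is convex: $a\le b\le c$ and $a,c\in\mathcal W$ imply $b\in\mathcal W$. Let $V$ be the module that equals $H$ on $\mathcal W$ and is zero elsewhere.

We measure degrees in units of $n$ and set $a+\varepsilon=(k-\varepsilon n,\ r+\varepsilon)$. An *$\varepsilon$-morphism* $e:V\to V'$ is a family of linear maps $e_a:V_a\to V'_{a+\varepsilon}$ commuting with the structure maps. An *$\varepsilon$-interleaving* is a pair of $\varepsilon$-morphisms $F:V\to V'$ and $G:V'\to V$ whose two composites are the structure maps.

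**Carrying the signal.** Whenever $M\subseteq U_a$, we write $[M]\in H_a$ for the image of the fundamental class. We call $a=(k,r)\in\mathcal W$ *clean* if $M\subseteq U_a\subseteq M^{3r}$. In that case the nearest-point projection induces a map $\pi:H_a\to H_m(M)=\mathbb F_2$ with $\pi[M]=1$. These maps commute with the structure maps between clean parameters.

Our reference parameter is $o=(\mu(r_*),r_*)$. An $\varepsilon$-morphism $e:V\to V$ *keeps the signal* if $o$ and $o+\varepsilon$ are clean and $\pi(e_o[M])=1$. Given an $\varepsilon$-interleaving $(F,G)$ and a direct summand $S$ of $V'$ with projection $p$, we say that $S$ *carries the signal* if the $2\varepsilon$-morphism $GpF$ keeps the signal. The same definitions apply with $H$ in place of $V$.

In the theorems below, $K$ depends only on $M,w_0,r_*,\bar r$ and $\delta$.

**Our approach for large $\varepsilon$.** The number of outliers in a ball differs from its mean by $O(\sqrt N)$, uniformly over all balls. So a parameter of the window is clean when $k$ is well above $\lambda(r)$, and the outliers fill in $M$ when $k$ is well below $\lambda(r)$. A shift of order $\sqrt N$ in the degree jumps over the band between these regimes.

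**Theorem 1.** *Assume that $M$ has distance at least $3\bar r$ from the boundary of the cube. For every $\delta\in(0,1)$ there is $K$ with the following property. If $N\ge K$ and $K\sqrt N/n\le\varepsilon\le1/K$, then with probability at least $1-\delta$, the module $V$ is $\varepsilon$-interleaved with a direct sum $I\oplus V''$ in which $I$ is an interval module that carries the signal.*

**Our approach for small $\varepsilon$.** Think of $M$ as a plane curve. Inside the band, its interior is covered except for small holes, and $[M]$ is the sum of the loops around them. Suppose that there are two holes, and that each is the only survivor at some larger parameter. The two kernels and the span of $[M]$ are three distinct lines in a plane, so no decomposition separates the holes from $[M]$.

To obtain many such holes, we follow them through $L$ dyadic radii, with $L$ logarithmic in the quantity $R$ below. At each radius we test whether a hole survives a further decrease of $k$. Every set containing a small fixed fraction of the tests is passed by some hole, whereas no hole passes more than half of the tests. The summand must contain a witness for each of these sets, which takes exponentially many holes in $L$. In higher codimension, small spheres linking $M$ replace the holes.

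**Theorem 2.** *There is $\theta>0$, depending only on $d$, such that for every $\delta\in(0,1)$ there is $K$ with the following property. Let $\varepsilon\ge0$ and suppose that*
$$R:=\frac{N}{(1+\varepsilon n)^2}\ge K .$$
*Then with probability at least $1-\delta$, the following holds for every $\varepsilon$-interleaving of $V$ or $H$ with a module $V'$. Every direct sum decomposition of $V'$ has a summand that carries the signal, and every such summand $S$ satisfies*
$$\sup_a\ \dim S_a\ge R^\theta .$$

In particular, for large $N$ and with probability at least $1-\delta$, every interval decomposable module has interleaving distance $\Omega(\sqrt N/n)$ from $H$. The case $\varepsilon=0$ applies directly to the setting of [12].

**Corollary 3.** *Fix $w,\delta\in(0,1)$ and $r\in[\tau/150,\tau/60]$. Suppose that for all large $n$, the integer $k=k(n)$ lies in the degree interval of the second main theorem of [12]. Then for large $n$, with probability at least $1-2\delta$, exactly one indecomposable summand of $H$ is nonzero at $(k,r)$, and this summand has dimension at least $\lfloor wn\rfloor^\theta$ at some parameter.*

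**Differences to Alonso et al. [2].** The configuration of three lines above is one of the two obstructions used in [2]. There it is produced by an isolated copy of a fixed finite point pattern. Such a pattern involves only bounded degrees, so it gives no information about a prescribed global class or about large shifts of $k$. Our obstruction comes from degree fluctuations at a growing number of scales, and linking numbers tie it to $[M]$.

**Outline of the rest of the paper.** Section 3 describes the fundamental class on the window. Sections 4 and 5 prove the two theorems. The probabilistic estimates for Section 5 are proved in Appendix A.

## 3 The fundamental class on the window

From now on, "large" means larger than a constant depending on $M,w_0,r_*,\bar r,\delta$. We use three standard facts about the reach.

- For $t<\tau$, the nearest-point projection is a deformation retraction of $M^t$ onto $M$.
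- If $y$ is normal to $M$ at $x$ and $|y|<\tau$, then $x+y$ has distance $|y|$ from $M$.
- For $x\in M$ and $t\le\tau/5$, we have $\operatorname{Vol}(M\cap B(x,t))\ge(1-t^2/4\tau^2)^{m/2}v_mt^m$ [14, Lemma 5.3].

We also use the Vapnik–Chervonenkis bound for balls.

**Lemma 4** ([16, Theorem 8.3.23])**.** *There is $C_0=C_0(d)$ such that for $h$ independent points with a common law $\nu$ on $\mathbb R^d$,*
$$\mathbb E\sup_{B}\big|\#\{\text{points in }B\}-h\nu(B)\big|\le C_0\sqrt h,$$
*where $B$ ranges over all closed balls.*

Put $D=4C_0\sqrt N/\delta$. Let $\mathcal G$ be the event that in every ball, the number of outliers is within $D$ of its mean and the number of inliers is within $4C_0\sqrt n/\delta$ of its mean. By Markov's inequality, $\mathcal G$ has probability at least $1-\delta/2$. Define
$$J=\{(k,r)\in\mathcal W: k>\lambda(r)+D\}.$$
This is a down-set of $\mathcal W$: if $a\le b$, $a\in\mathcal W$ and $b\in J$, then $a\in J$.

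**Lemma 5.** *There is a constant $\eta>0$ such that the following holds for large $N$.*

*(a) For all $t\in[N^{-1/(3d)},r_*]$, we have $((1-\eta)\mu(t),(1+2\eta)t)\in J$.*

*On $\mathcal G$, every $a=(k,r)\in\mathcal W$ also has the following properties.*

*(b) $M^{4r/5}\subseteq U_a$.*

*(c) If $a\in J$, then $a$ is clean.*

*(d) If $M$ has distance at least $3\bar r$ from the boundary of the cube and $k\le\lambda(r)-D$, then $[M]=0$ in $H_a$.*

*Proof.* For radii in the window, $Nr^d\ge N^{2/3}$ and $nr^m\ge n^{2/3}$. These quantities dominate the errors allowed by $\mathcal G$.

(a) The ratio $\lambda(t)/\mu(t)$ increases with $t$. By (1), we can choose $\eta$ such that $(1+2\eta)r_*\le\bar r$ and $\lambda((1+2\eta)t)\le(1-2\eta)\mu(t)$ for all $t\le r_*$. For large $N$ we have $\eta\mu(t)>D$, which gives the claim.

(b) For $x\in M$, the volume bound and $r\le\tau/10$ show that $B(x,2r)$ contains at least $1.01\,\mu(r)$ inliers in expectation. On $\mathcal G$, all inliers are therefore retained. In the same way, every ball $B(x,r/5)$ with $x\in M$ contains an inlier. The triangle inequality gives (b).

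(c) A ball $B(p,2r)$ that misses $M$ contains at most $\lambda(r)+D<k$ sample points. So all retained points lie in $M^{2r}$.

(d) Let $y$ lie in the convex hull $\operatorname{conv}M$. Then $B(y,3r)$ lies in the cube. The ball $B(y,r)$ contains an outlier $p$, and $B(p,2r)$ contains at least $\lambda(r)-D\ge k$ outliers. Hence $\operatorname{conv}M\subseteq U_a$, and $[M]$ vanishes because $m\ge1$. ∎

## 4 Proof of Theorem 1

We work on $\mathcal G$. Choose $K$ so large that $\varepsilon n\ge2D$ and that $o$, $o+\varepsilon$ and $o+2\varepsilon$ lie in $J$. The latter is possible by Lemma 5(a) with $t=r_*$.

The set $J$ is convex. It is also connected as a poset. Indeed, $\mu-\lambda$ first increases and then decreases, so the radii occurring in $J$ form an interval, and the degree ranges of nearby radii overlap. Let $I$ be the interval module supported on $J$. We write $\sigma$ for the structure map from $a$ to $a+\varepsilon$ in any module.

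Define $g:V\to I$ by $g_a=\pi$ for $a\in J$ and $g_a=0$ otherwise. This is a morphism, because $J$ is a down-set of $\mathcal W$ consisting of clean parameters.

Define an $\varepsilon$-morphism $f:I\to V$ by $f_a(1)=[M]\in V_{a+\varepsilon}$ for $a\in J$, where $[M]$ is read as $0$ outside $\mathcal W$. For naturality, we must check that $[M]=0$ in $V_{b+\varepsilon}$ whenever $b\ge a\in J$ and $b\notin J$. This is clear if $b+\varepsilon\notin\mathcal W$. Otherwise $b=(k,r)$ lies in $\mathcal W\setminus J$, so
$$k-\varepsilon n\le\lambda(r)+D-2D\le\lambda(r+\varepsilon)-D,$$
and Lemma 5(d) applies. Since $\pi[M]=1$, we have $gf=\sigma$.

Let $V''=\ker g$. Define $\varepsilon$-morphisms between $V$ and $I\oplus V''$ by
$$F(x)=(\sigma gx,\ \sigma x-fgx),\qquad G(i,y)=fi+\sigma y .$$
The identity $gf=\sigma$ shows that $\sigma x-fgx\in V''$. It also gives $GF=\sigma^2$ and $FG=\sigma^2$, so $(F,G)$ is an $\varepsilon$-interleaving. If $p$ is the projection onto $I$, then $GpF=f\sigma g$ sends $[M]\in V_o$ to $[M]\in V_{o+2\varepsilon}$. Thus $I$ carries the signal. ∎

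Without outliers, no shift is needed. If $N=0$, then on the parameters with $M\subseteq U_a$ and $r<\tau$, inclusion and projection exhibit the constant module $H_m(M)$ as a direct summand of $H$.

## 5 Proof of Theorem 2

The theorem follows from a bound on ranks.

**Proposition 6.** *There is $\theta=\theta(d)>0$ with the following property. If $R=N/(1+\varepsilon n)^2$ is large, then with probability at least $1-\delta$, the event $\mathcal G$ holds and every $\varepsilon$-morphism $e:V\to V$ that keeps the signal has $\operatorname{rank}e_a\ge R^{2\theta}$ for some $a$.*

Throughout this section, $R$ is large and $\mathcal G$ holds. We put
$$r_j=2^{j-1}R^{-1/(4d)},\qquad\lambda_j=\lambda(r_j)\qquad(j\ge1).$$
From $R\le N\le n$ and $\varepsilon n\le\sqrt{N/R}$ we obtain
$$\varepsilon n\le\sqrt N,\qquad\varepsilon\le N^{-1/2},\qquad\lambda_1\ge2^dv_dR^{3/4},\qquad\varepsilon n/\sqrt{\lambda_1}=O(R^{-3/8}). \tag{2}$$
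In particular, $\varepsilon$ is negligible compared with every radius in the window.

**Transporting the signal.** Keeping the signal is a condition at the single parameter $o$. We first move it to small radii.

**Lemma 7.** *The parameters $o$ and $o+\varepsilon$ are clean. If $e$ keeps the signal, then $e_a[M]=[M]$ for all $a=(k,r)$ with $k\le\lambda(r)$ and $r_1\le r\le R^{-1/(8d)}$.*

*Proof.* For $t\in[N^{-1/(3d)},r_*]$, let $o(t)=(\mu(t),t)$. Take $t\le t'\le(1+\eta)t$ in this range. The parameter $b=(\mu(t),t')$ lies above both $o(t)$ and $o(t')$. By (2),
$$b+\varepsilon\le((1-\eta)\mu(t),(1+2\eta)t).$$
By Lemma 5(a) and (c), the parameters $o(t),o(t'),b$ and their shifts by $\varepsilon$ are clean. Naturality shows that $\pi(e[M])$ takes the same value at $o(t)$, $b$ and $o(t')$. Starting from $o=o(r_*)$, we conclude that this value is $1$ at every $o(t)$.

Now let $a$ be as in the statement and set $t=r/5$, which lies in the above range. Since $r$ is small and $m<d$, we have $\mu(t)\ge\lambda(r)\ge k$. So $o(t)\le a$, and $a,a+\varepsilon\in\mathcal W$. By Lemma 5(b),
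$$U_{o(t)+\varepsilon}\subseteq M^{3(t+\varepsilon)}\subseteq M^{4r/5}\subseteq U_{a+\varepsilon}.$$
The class $e_{o(t)}[M]$ projects to the fundamental class, so it equals $[M]$ in $H_m(M^{4r/5})$. Its image in $V_{a+\varepsilon}$ is $e_a[M]$. ∎

**Fluctuations of the outliers.** We use constants $\hat u\ge u\ge1$ and $\alpha\ge2\beta>0$, to be supplied by Lemma 8. Set $L=\lceil\alpha\log R\rceil$ and $\ell=\lfloor\beta\log R\rfloor$. Fix a closed cube $\Omega\subset(0,1)^d$ containing $M$ in its interior. For a ball $B$, let $|B|$ be its volume and $\#B$ the number of outliers in it.

A *site* of *level* $j\in\{1,\dots,L\}$ is a closed cube $Q$ of the grid $r_j\mathbb Z^d$ such that the concentric cube $Q^*$ of side $13r_j$ lies in $\Omega$. Two sites are *adjacent* if they intersect and their levels differ by at most one. The *deficit* of a site of level $j$ is
$$Y_Q=\sup_{B\subseteq Q^*}\frac{N|B|-\#B}{\sqrt{\lambda_j}},$$
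where $B$ ranges over balls. The site is *open* if $Y_Q\ge u$ and *deep* if $Y_Q\ge\hat u$. A *cluster* is a connected component of the graph of open sites.

For $x\in M$, let $\mathcal E(x,j,v)$ be the event that every ball $B\subseteq B(x,24r_j)$ of radius at least $2r_j$ satisfies
$$\#B<N|B|-v\sqrt{N|B|}.$$
The point $x$ *realizes* a set $T\subseteq\{1,\dots,L\}$ if $\mathcal E(x,j,u+2)$ holds for all $j\le L$ and $\mathcal E(x,j,\hat u+2)$ holds for all $j\in T$.

**Lemma 8.** *The constants $u,\hat u,\alpha,\beta$ can be chosen, depending only on $d$, such that $r_L\le R^{-1/(8d)}$ and the following holds with probability at least $1-\delta/2$ for large $R$.*

*(i) Every cluster has at most $\log R$ sites.*

*(ii) Every cluster has deep sites on at most $L/2$ levels.*

*(iii) Every $\ell$-element subset of $\{1,\dots,L\}$ is realized by some point of $M$.*

The proof is in Appendix A. We assume (i)–(iii), and the remaining argument is deterministic.

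**A comb of parameters.** The *depth* of $(k,r)$ is $(\lambda(r)-k)/\sqrt{\lambda(r)}$. Choose radii $r_1=t_1<\dots<t_h=r_L$ that include $r_1,\dots,r_L$ and satisfy $\lambda(t_{i+1})-\lambda(t_i)\le1$. The numbers $k_i=\lambda(t_i)-u\sqrt{\lambda(t_i)}$ increase with $i$. The parameters $a_i=(k_i,t_i)$ and $a_i'=(k_i,t_{i+1})$ therefore form a zigzag
$$a_1\le a_1'\ge a_2\le a_2'\ge\dots\ge a_h,$$
and their depths lie in $[u,u+1]$.

For each $j\le L$, we attach the *tooth* $b_j=(\lambda_j-\hat u\sqrt{\lambda_j},\,r_j)$ to the parameter $a_i\le b_j$ with $t_i=r_j$. It has depth $\hat u$. The resulting tree is the *comb* $\Gamma$. We write $\Gamma_T$ for the zigzag together with the teeth $b_j$, $j\in T$.

A parameter of $\Gamma$ with radius in $[r_j,2r_j)$ has *level* $j$. Along an edge of $\Gamma$, the level changes by at most one and the radius by a factor of at most two. Lemma 7 applies on all of $\Gamma$. For these small radii, $\lambda(r+\varepsilon)-\lambda(r)\le\varepsilon n$. By (2), a shift by $\varepsilon$ thus increases the depth by at most $2\varepsilon n/\sqrt{\lambda_1}\le1$.

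**Linking numbers.** Let $S^d=\mathbb R^d\cup\{\infty\}$, $Z_a=S^d\setminus U_a$ and $q=d-m-1$. Alexander duality [11, Section 3.3] identifies the dual space of $V_a$ with $H_q(Z_a,\infty)$, naturally with respect to inclusions. Evaluation at $[M]$ becomes the linking number
$$\operatorname{lk}:H_q(Z_a,\infty)\to H_q(S^d\setminus M,\infty)\cong\mathbb F_2 .$$
The group $H_q(Z_a,\infty)$ is a direct sum over the components of $Z_a$. We use this to distribute the linking number among the clusters. Let $\mathcal C$ be the set of clusters.

**Lemma 9.** *There are linear maps $\Phi_a:H_q(Z_a,\infty)\to\mathbb F_2^{\mathcal C}$, for $a\in\Gamma$, with the following properties.*

*(a) They commute with the inclusion maps along the edges of $\Gamma$.*

*(b) The coordinates of $\Phi_a(z)$ sum to $\operatorname{lk}(z)$.*

*(c) Every vector in the image of $\Phi_{b_j}$ is supported on clusters that have a deep site of level $j$.*

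*Proof.* Let $a=(k,r)\in\Gamma$ have level $j$, and let $Q$ be a site of level $j$ containing a point $y\in Z_a$. Note that $B(y,3r)\subseteq Q^*$. If $B(y,r)$ contains no outlier, then $Y_Q\ge2^{-d}\sqrt{\lambda_1}\ge\hat u$. Otherwise it contains an outlier $p$, which is not retained. Then $\#B(p,2r)<k$, so $Y_Q$ is at least the depth of $a$. In both cases $Q$ is open, and it is deep if $a=b_j$.

Call a component $A$ of $Z_a$ *inner* if it meets $\operatorname{conv}M$. Let $2\gamma$ be the distance from $\operatorname{conv}M$ to $\partial\Omega$. For large $R$, all grid cubes of level $j$ that meet $(\operatorname{conv}M)^\gamma$ are sites. A path in $A$ from $\operatorname{conv}M$ to the boundary of $(\operatorname{conv}M)^\gamma$ would give a connected set of at least $\gamma/(\sqrt d\,r_L)>\log R$ open sites. This contradicts (i), so every inner component lies in $(\operatorname{conv}M)^\gamma$.

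The grid cubes of level $j$ that meet an inner component $A$ are therefore open sites. Since $A$ is connected, they belong to a single cluster $C(A)$. For a class $z$ supported on $A$, let $\Phi_a(z)$ be $\operatorname{lk}(z)$ times the unit vector of $C(A)$. On all other components, let $\Phi_a$ be zero. Property (c) follows from the first paragraph.

On a component that is not inner, $\operatorname{lk}$ factors through $H_q(S^d\setminus\operatorname{conv}M,\infty)=0$. This proves (b).

For (a), let $a\le a'$ be an edge and let $z$ be supported on a component $A'$ of $Z_{a'}$. Let $A\supseteq A'$ be the corresponding component of $Z_a$. If $A'$ is not inner, then $\operatorname{lk}(z)=0$ and both maps give zero. If $A'$ is inner, so is $A$. A point of $A'$ then lies in a site of $C(A')$ and in a site of $C(A)$ whose levels differ by at most one. Hence $C(A')=C(A)$. ∎

**Lemma 10.** *Suppose that $x\in M$ realizes $T$. Then there are classes $z_a\in H_q(Z_{a+\varepsilon},\infty)$, for $a\in\Gamma_T$, that have linking number $1$ and correspond to each other along the edges of $\Gamma_T$.*

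*Proof.* Let $\Sigma(t)$ be the $q$-sphere of radius $t$ around $x$ in the affine normal space of $M$ at $x$. For $t<\tau$, it bounds a disc that meets $M$ only at $x$, transversally. So it has linking number $1$.

Let $a=(k,r)\in\Gamma_T$ have level $j$, and put $\rho=r+\varepsilon<4r/3$. We claim that $\Sigma(t)\subseteq Z_{a+\varepsilon}$ for $4r\le t\le8r$. Let $p$ be a sample point within distance $\rho$ of such a sphere. Its distance from $M$ is at least $4r-\rho>2\rho$, so $B(p,2\rho)$ contains no inlier. Moreover,
$$B(p,2\rho)\subseteq B(x,8r+3\rho)\subseteq B(x,24r_j).$$
Put $v=\hat u+2$ if $a$ is a tooth and $v=u+2$ otherwise. Then $\mathcal E(x,j,v)$ holds, and the depth of $a+\varepsilon$ is at most $v$. Consequently
$$\#B(p,2\rho)<\lambda(\rho)-v\sqrt{\lambda(\rho)}\le k-\varepsilon n .$$
So $p$ is not retained at $a+\varepsilon$, which proves the claim.

Let $z_a$ be the class of $\Sigma(4r)$. For an edge $a\le a'$, the radii satisfy $r\le r'\le2r$. By the claim, $\Sigma(4r')$ and $\Sigma(4r)$ are homologous in $Z_{a+\varepsilon}$. ∎

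*Proof of Proposition 6.* The event $\mathcal G$ and properties (i)–(iii) hold together with probability at least $1-\delta$. Let $e$ keep the signal. By Lemma 7, the dual maps
$$e_a^*:H_q(Z_{a+\varepsilon},\infty)\to H_q(Z_a,\infty),\qquad a\in\Gamma,$$
preserve linking numbers. Let $E=\Phi_{a_1}(\operatorname{im}e_{a_1}^*)\subseteq\mathbb F_2^{\mathcal C}$ and $s=\dim E$, so that $s\le\operatorname{rank}e_{a_1}$. Choose $s$ clusters such that the projection of $E$ to these coordinates is injective.

Let $T$ be a set of $\ell$ levels. By (iii) and Lemma 10, we obtain classes $z_a$ for $a\in\Gamma_T$. By the naturality of $e$ and Lemma 9(a), the vector
$$\varphi_T=\Phi_a(e_a^*z_a)$$
does not depend on $a\in\Gamma_T$. Taking $a=a_1$ shows that $\varphi_T\in E$. Its coordinates sum to $1$, so it is nonzero at one of the chosen clusters. Taking $a=b_j$ shows that this cluster has a deep site of level $j$ for every $j\in T$.

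By (ii), a single cluster can serve at most $\binom{\lfloor L/2\rfloor}{\ell}$ sets $T$ in this way. Therefore
$$s\ \ge\ \binom L\ell\Big/\binom{\lfloor L/2\rfloor}{\ell}\ \ge\ 2^\ell\ \ge\ R^{\beta/2}$$
for large $R$. We set $\theta=\beta/4$. ∎

*Proof of Theorem 2.* Apply Proposition 6 and Lemma 7 with $2\varepsilon$ in place of $\varepsilon$. This decreases $R$ by a factor of at most $4$. Let $(F,G)$ be an $\varepsilon$-interleaving, and let $V'=\bigoplus_iS_i$ with projections $p_i$. At the parameter $o$,
$$\sum_i\pi(Gp_iF[M])=\pi(GF[M])=1,$$
so some summand carries the signal.

Let $S$ be any such summand, with projection $p$, and put $e=GpF$. If the interleaving is with $H$, replace $e_a$ by zero unless both $a$ and $a+2\varepsilon$ lie in $\mathcal W$. As $\mathcal W$ is convex, this gives a $2\varepsilon$-morphism $V\to V$, which still keeps the signal. Each $e_a$ factors through $S_{a+\varepsilon}$. Hence $\dim S_{a+\varepsilon}\ge(R/4)^{2\theta}\ge R^\theta$ for some $a$. ∎

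*Proof of Corollary 3.* The degree interval of [12] lies below $\mu(r)$, and its lower end exceeds $wnv_d(2r)^d$ by at least a positive constant times $n$. Hence (1) holds with $w_0=w$ and $r_*=r$. Take $\bar r=\tau/10$. For large $n$ we have $o\le(k,r)\in J$, so both parameters are clean on $\mathcal G$.

The module $H$ is pointwise finite-dimensional and thus decomposes into indecomposables [8]. By [12], the space $H_{(k,r)}$ is one-dimensional with probability at least $1-\delta$. In that case exactly one summand is nonzero at $(k,r)$, and its projection $p$ is the identity there. Naturality gives $\pi(p_o[M])=1$, so this summand carries the signal. Proposition 6 with $\varepsilon=0$ completes the proof. ∎

## 6 Discussion and outlook

**The size of the summand.** The complex has at most $n^{m+1}$ simplices of dimension $m$. So for fixed $w$, the summand in Corollary 3 has maximal dimension $n^{\Theta(1)}$. We have not determined the exponent. Our $\theta$ is very small and our $K$ is very large, so Theorem 2 makes no prediction for samples of practical size. The large dimensions that we find occur at small radii, with $k$ a bounded number of standard deviations below the mean outlier degree.

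**Further work.** For curves and spheres, the fundamental class generates all of the reduced homology. For classes of degree strictly between $0$ and $m$, such as the loops of a torus, we have no lower bound. Their dual cycles cannot be made small, so the argument with clusters does not apply. It would also be interesting to treat degree-Rips complexes, where Alexander duality is not directly available.

## A Degree fluctuations

We prove Lemma 8. Its three properties depend only on the outliers in $\Omega$. The outliers have the law of a Poisson process of intensity $N$ on the unit cube, conditioned on having $N$ points. This conditioning multiplies the probability of an event determined by $\Omega$ by at most
$$\frac{\max_i\ \mathrm{Prob}\big(\mathrm{Poisson}(N(1-|\Omega|))=i\big)}{\mathrm{Prob}(\mathrm{Poisson}(N)=N)}=O\big((1-|\Omega|)^{-1/2}\big),$$
by Stirling's formula. So we may assume that the outliers form a Poisson process, and it suffices to show that the failure probability tends to $0$ as $R\to\infty$.

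We use two facts about this process.

- **Harris–FKG inequality** [13, Theorem 20.4]. Events that are preserved under deleting points are positively correlated.
- **Wu's inequality** [17, Proposition 3.1, for nonpositive increments]. Let $X$ be a bounded function of the process. Suppose that adding a point at $y$ always changes $X$ by an amount in $[-g(y),0]$, and that $N\int g^2\le A$. Then $\mathrm{Prob}(X\ge\mathbb EX+t)\le e^{-t^2/(2A)}$ for $t>0$.

Below, $C$ denotes constants that depend only on $d$.

**Large deficits are rare.** Deficits at different levels are dependent, but they satisfy a product bound.

**Lemma 11.** *There are $u_0\ge1$ and $c_1\in(0,1]$, depending only on $d$, such that for every set $\mathcal S$ of sites and every $v\ge u_0$,*
$$\mathrm{Prob}(Y_Q\ge v\text{ for all }Q\in\mathcal S)\le e^{-c_1v^2|\mathcal S|}.$$

*Proof.* Let $Q$ have level $j$. The number $\xi$ of outliers in $Q^*$ is Poisson, with mean a constant multiple of $\lambda_j$. Conditioning on $\xi$ and applying Lemma 4 gives
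$$\sqrt{\lambda_j}\;\mathbb EY_Q\le\mathbb E|\xi-\mathbb E\xi|+C_0\,\mathbb E\sqrt\xi\le C\sqrt{\lambda_j}.$$
Hence the bounded variable $X=\sum_{Q\in\mathcal S}Y_Q$ satisfies $\mathbb EX\le u_0|\mathcal S|/2$ for a suitable $u_0$.

Write $j(Q)$ for the level of $Q$. Adding a point at $y$ changes $X$ by an amount in $[-g(y),0]$, where
$$g=\sum_{Q\in\mathcal S}\lambda_{j(Q)}^{-1/2}\,\mathbf 1_{Q^*}.$$
A point lies in at most $14^d$ cubes $Q^*$ of each level. The weights $\lambda_j^{-1/2}$ decrease by a factor $2^{d/2}\ge2$ per level. So $g(y)$ is at most $2\cdot14^d$ times the largest term of its sum, and
$$N\int g^2\le C\sum_{Q\in\mathcal S}\frac{N|Q^*|}{\lambda_{j(Q)}}\le C|\mathcal S|.$$
The event in question implies $X\ge\mathbb EX+v|\mathcal S|/2$. Wu's inequality gives the claim. ∎

**Prescribed deficits are not too rare.**

**Lemma 12.** *There is $C_1\ge1$, depending only on $d$, with the following property. For every $v\ge1$, if $R$ is large enough in terms of $v$, then $\mathrm{Prob}(\mathcal E(x,j,v))\ge e^{-C_1v^2}$ for all $x\in M$ and all $j$ with $r_j\le R^{-1/(8d)}$.*

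*Proof.* For large $R$, the ball $B_0=B(x,24r_j)$ lies in $\Omega$. Let $\xi=\#B_0$, $\Lambda=N|B_0|$ and $C'=12^d(2+2C_0)$.

Condition on a value $\xi\le\Lambda-C'v\sqrt\Lambda$. By Lemma 4 and Markov's inequality, with conditional probability at least $1/2$, all balls $B\subseteq B_0$ satisfy
$$\#B\le\xi\,|B|/|B_0|+2C_0\sqrt\Lambda .$$
If $B$ has radius at least $2r_j$, then $|B|/|B_0|\ge12^{-d}$, and so
$$\#B\le N|B|-2v\sqrt\Lambda<N|B|-v\sqrt{N|B|}.$$
It follows that $\mathrm{Prob}(\mathcal E(x,j,v))\ge\frac12\mathrm{Prob}(\xi\le\Lambda-C'v\sqrt\Lambda)$.

We have $\Lambda\ge\lambda_1\to\infty$ by (2). By the central limit theorem, the last probability tends to the probability that a standard normal variable is at most $-C'v$. For a suitable $C_1$, this limit is at least $4e^{-C_1v^2}$ for all $v\ge1$. ∎

*Proof of Lemma 8.* There are at most $2r_1^{-d}=2R^{1/4}$ sites, and their degrees in the adjacency graph are bounded in terms of $d$. So for some $\kappa=\kappa(d)$, each site belongs to at most $\kappa^t$ connected sets of size $t$.

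Choose $u\ge u_0$ such that $2\kappa e^{-c_1u^2/2}\le e^{-1}$. Then choose $\hat u\ge u$ so large that
$$\alpha:=\frac4{c_1\hat u^2}\le\frac1{64\,d\,C_1(u+2)^2},\qquad\text{and put}\qquad\beta:=\frac1{32\,d\,C_1(\hat u+2)^2}.$$
Then $2\beta\le\alpha$, and $r_L\le R^{\alpha}r_1\le R^{-1/(8d)}$.

(i) Let $t=\lceil\log R\rceil$. By Lemma 11, a connected set of $t$ open sites exists with probability at most $2R^{1/4}\kappa^te^{-c_1u^2t}\le2R^{-3/4}$.

(ii) Consider a connected set of $t$ sites together with a subset of more than $L/2$ of them. By Lemma 11, the probability that the set is open and the subset is deep is at most
$$\min\{e^{-c_1u^2t},\,e^{-c_1\hat u^2L/2}\}\le e^{-c_1u^2t/2}\,e^{-c_1\hat u^2L/4}\le e^{-c_1u^2t/2}\,R^{-1}.$$
Summing over all such pairs bounds the failure probability by
$$2R^{-3/4}\sum_{t\ge1}\big(2\kappa e^{-c_1u^2/2}\big)^t\le2R^{-3/4}.$$

(iii) The events $\mathcal E(x,j,v)$ are preserved under deleting points. By the Harris–FKG inequality and Lemma 12, a given point $x\in M$ realizes a given set of $\ell$ levels with probability at least
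$$\exp\big(-C_1(u+2)^2L-C_1(\hat u+2)^2\ell\big)\ge R^{-1/(16d)}$$
for large $R$.

Since $M$ is connected and has positive diameter, it contains at least $c_M/r_L\ge c_MR^{1/(8d)}$ points with pairwise disjoint balls $B(x,24r_L)$, where $c_M>0$ depends only on $M$. These points realize the set independently of each other. There are at most $2^L\le R$ sets of levels, so (iii) fails with probability at most $R\exp(-c_MR^{1/(16d)})$.

All three bounds tend to $0$ as $R\to\infty$. ∎
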